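\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\bone}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\IPR}{\operatorname{IPR}}
\newcommand{\ba}{\bar\alpha}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{A Sharp Localization Threshold for Backtrack-Downweighted Walks on Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giving each backtracking step of a walk a weight $\theta\in[0,1]$ has been proposed as a way to build a centrality measure that avoids localization without ignoring hanging trees. We test this proposal on the undirected Erd\H{o}s--R\'enyi graph with $n\to\infty$ nodes and fixed mean degree $d>1$. We find a sharp threshold $\theta_c$, given by an explicit branching process equation, of order $d^{2\log^* n}/\log n$, where $\log^*$ is the iterated logarithm. For $\theta\le(1-\varepsilon)\theta_c$, the downweighted eigenvector centrality is delocalized, but it is asymptotically equal to nonbacktracking centrality. For $\theta\ge(1+\varepsilon)\theta_c$, and hence for every fixed $\theta>0$, almost all of its squared Euclidean norm lies on polylogarithmically many nodes. We also determine the radius of convergence of the downweighted Katz series, to first order, for every choice of $\theta=\theta(n)$. The main tool is a pair of bounds, valid on every undirected graph, that control downweighted walks through nonbacktracking Katz centrality at about the square of the attenuation parameter.
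\end{abstract}

\section{Motivation}\label{sec:mot}

\subsection{Hubs and Hanging Trees}

Katz and eigenvector centrality rank the nodes of a network by counting walks. On a sparse network the count can be dominated by walks that shuttle between a hub and its neighbours. The centrality vector then localizes, with nearly all of its mass on a small set of nodes \cite{MZN}. Forbidding backtracking removes this mechanism \cite{BLM,MZN}. The price is that trees hanging off the network lose all influence on the eigenvector scores of the other nodes \cite{New}.

A natural compromise is to allow backtracking but to charge a factor $\theta$ for each occurrence. This weighting goes back to Bartholdi \cite{Bar}. It was used for eigenvector centrality in \cite{CFGGP}, and a related operator was used for clustering in \cite{SH}. Arrigo, Higham and Noferini \cite{AHN} developed the associated walk combinatorics and showed that the resulting Katz centrality costs no more than the classical one. They argued, with the support of examples, that an intermediate $\theta$ can secure the advantages of both extremes, and they asked how the choice of $\theta$ governs the radius of convergence and the behaviour of the measure. For a fixed graph, the radius of convergence was then studied algebraically in \cite{NQ}.

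\subsection{How Much Backtracking Can Be Allowed?}

Localization is a property of large networks, so two asymptotic questions remain.
\begin{description}
\item[a.] How small must $\theta$ be to prevent localization?
\item[b.] When $\theta$ is that small, does the measure still respond to hanging trees?
\end{description}
We answer both for the undirected Erd\H{o}s--R\'enyi graph with fixed mean degree $d>1$. Let $Z_k$ be the size of generation $k$ in a Galton--Watson process with one ancestor and Poisson$(d)$ offspring, and let $Y(b)=\sum_{k\ge1}b^kZ_k$. Define $\theta_c=\theta_c(n)$ by
\begin{equation}\label{eq:thetac}
\EE\, n^{\theta_c Y(d^{-2})}=n .
\end{equation}
We will see that
\begin{equation}\label{eq:logstar}
\theta_c\asymp \frac{d^{\,2\log^* n}}{\log n},
\end{equation}
where $\log^* n$ is the number of logarithms needed to bring $n$ down to at most one.

Fix $\varepsilon>0$. With high probability, the inverse participation ratio of the downweighted eigenvector centrality is at most $(\log n)^C/n$ if $\theta\le(1-\varepsilon)\theta_c$, and at least $(\log n)^{-C}$ if $\theta\ge(1+\varepsilon)\theta_c$. This answers question \textbf{a}. In the first case the unit centrality vector differs from the nonbacktracking one by $o(1)$ in Euclidean norm. So, in this sense and outside the window $\theta=(1+o(1))\theta_c$, the answer to question \textbf{b} is no.

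The threshold is not the one suggested by hubs. A star with $\Delta$ leaves has growth rate $\sqrt{\theta(\theta+\Delta-1)}$ \cite[section~5]{AHN}. With $\Delta\sim\log n/\log\log n$, this overtakes $d$ only when $\theta$ is of order $\log\log n/\log n$. Localization begins earlier, because one backtrack is enough to bring a walk home from any depth of a tree. The relevant quantity is therefore a discounted count of the whole neighbourhood, and about $\log^* n$ generations take part in its extreme values.

The closest rigorous work concerns the two endpoints. Bordenave, Lelarge and Massouli\'e \cite{BLM} treated $\theta=0$, and we use their result as an input. For $\theta=1$, Krivelevich and Sudakov \cite{KS} found the leading eigenvalue, and Hiesmayr and McKenzie \cite{HM} proved localization around a single node, which is finer than our conclusion at that endpoint; see also \cite{ADK}. Iterated logarithms of fixed order appear in the maximum size of balls of fixed radius \cite{FR,GLMP}. We know of no earlier result on localization in this model for $0<\theta<1$.

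The paper is arranged as follows. Section~\ref{sec:bg} fixes notation. Section~\ref{sec:peaks} proves the deterministic bounds, Theorems~\ref{thm:lower} and~\ref{thm:upper}. Section~\ref{sec:gw} studies \eqref{eq:thetac}. In section~\ref{sec:rad}, Theorem~\ref{thm:rad} gives the radius of convergence for all $\theta$, joining the eigenvalue asymptotics of \cite{BLM} and \cite{KS} in one formula. The two sides of the transition are Theorem~\ref{thm:deloc} in section~\ref{sec:below} and Theorem~\ref{thm:loc} in section~\ref{sec:above}. Section~\ref{sec:disc} lists what remains open, and routine random graph estimates are proved in Appendix~\ref{sec:app}.

\section{Background and Notation}\label{sec:bg}

Graphs are simple and undirected, with adjacency matrix $A$, degree matrix $D$ and maximum degree $\Delta$. A walk $v_0,\dots,v_k$ \emph{backtracks} at time $i$ if $v_{i-1}=v_{i+1}$. Its \emph{weight} is $\alpha^k\theta^{j}$, where $j$ is the number of backtracks. The total weight of the walks of length $k$ from $u$ to $v$ is written $\alpha^k(q_k)_{uv}$, and $p_k$ denotes $q_k$ when $\theta=0$. Put
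\[
\Psi_\theta(\alpha)=\sum_{k\ge0}\alpha^kq_k,\qquad \mu=1-\theta .
\]
A superscript, as in $\Psi_\theta^H$, specifies the graph. Inequalities between matrices are entrywise, and $\|\cdot\|_\infty$ is the maximum absolute row sum.

Each edge gives two arcs. Let $J$ be the permutation matrix that reverses arcs. Let $B_{ee'}=1$ if $e'$ starts where $e$ ends and is not the reverse of $e$, and $B_{ee'}=0$ otherwise. If $L_1$ and $L_2$ record the start and end nodes of the arcs, then
\begin{equation}\label{eq:arcs}
q_k=L_1(B+\theta J)^{k-1}L_2^T,\qquad k\ge1 .
\end{equation}
Let $\rho_\theta\le\Delta$ be the spectral radius of $B+\theta J$. Then $\Psi_\theta(\alpha)$ converges if and only if $\alpha\rho_\theta<1$. In that case \cite[Theorem~4.1]{AHN} gives
\begin{equation}\label{eq:M}
\Psi_\theta(\alpha)M(\alpha)=(1-\mu^2\alpha^2)I,\qquad M(\alpha)=I-\alpha A+\mu\alpha^2(D-\mu I).
\end{equation}
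If also $\alpha<1$, then $M$ is invertible on $[0,\alpha]$ and $M(0)=I$. Hence $M(\alpha)$ and $\Psi_\theta(\alpha)$ are positive definite.

Downweighted Katz centrality is $\Psi_\theta(\alpha)\bone$. When $\rho_\theta>0$, downweighted \emph{eigenvector centrality} is
\[
\bx(\theta)=\lim_{\alpha\uparrow1/\rho_\theta}\frac{\Psi_\theta(\alpha)\bone}{\|\Psi_\theta(\alpha)\bone\|_2}.
\]
The limit exists because the entries of $\Psi_\theta$ are rational in $\alpha$, and it satisfies $M(1/\rho_\theta)\bx(\theta)=0$. As in \cite{AHN}, we measure localization of a unit vector by its inverse participation ratio, $\IPR(\bx)=\sum_vx_v^4\in[1/n,1]$.

From section~\ref{sec:gw} onwards, $d>1$ and $\varepsilon\in(0,1)$ are fixed, and $G$ has $n$ nodes and independent edges of probability $d/n$. We write
\[
N=\log n,\qquad \ell=\lfloor \tfrac1{20}\log_dn\rfloor,\qquad R=\lceil20\log_dN\rceil .
\]
Parameters such as $\theta$ may depend on $n$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $\varepsilon$ and may change between occurrences. We take $n$ large, and ``whp'' means with probability tending to one. We use the following result, with the numbering of the arXiv version.

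\begin{theorem}[{\cite[Propositions 10 and 11]{BLM}}]\label{thm:BLM}
Whp $B^\ell=s\,yz^T+E$, where $y$ and $z$ are unit vectors, $z^Ty\ge c$, $cd^\ell\le s\le Cd^\ell$ and $\|E\|_2\le N^Cd^{\ell/2}$.
\end{theorem}

By perturbation of a simple eigenvalue, $\rho_0^\ell$ is then a simple eigenvalue of $B^\ell$. Its spectral projector $\Pi$ has range spanned by the unit Perron vector $\xi\ge0$ of $B$, and
\begin{equation}\label{eq:gap}
\rho_0^\ell\asymp d^\ell,\qquad \|\Pi\|_2\le C,\qquad \|B^\ell-\rho_0^\ell\Pi\|_2\le N^Cd^{\ell/2}.
\end{equation}
In particular $\rho_0=d+O(1/N)$.

\section{Counting Peaks}\label{sec:peaks}

In this section the graph is arbitrary. Let $\cT$ be its universal cover, taken one component at a time. Paths in $\cT$ correspond to nonbacktracking walks, and lifting a walk to $\cT$ preserves its weight. Define
\[
W_v(b)=\sum_{k\ge1}b^k(p_k\bone)_v=\sum_{w\in\cT,\ w\ne v}b^{\dist(v,w)},
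\]
where a node is identified with any one of its lifts. Thus $1+W_v(b)$ is nonbacktracking Katz centrality with parameter $b$.

\begin{theorem}\label{thm:lower}
Let $0<\alpha<1$ and $\theta>0$. If $\theta W_v(\alpha^2)>1+\theta\alpha^2/(1-\alpha^2)$ for some node $v$, then $\alpha\rho_\theta\ge1$.
\end{theorem}

\begin{proof}
Take a ball $T$ of $\cT$ about $v$, so large that $W=\sum_{w\in T\setminus\{v\}}\alpha^{2\dist(v,w)}$ satisfies the same inequality. Let $y_w=\alpha^{\dist(v,w)}$. In the tree $T$,
\[
y^Ty=1+W,\qquad y^TAy=2W/\alpha,\qquad y^TDy=W+W/\alpha^2 .
\]
Hence $y^TM^T(\alpha)y=1-\mu^2\alpha^2-\theta(1-\mu\alpha^2)W$, where $M^T$ is the matrix \eqref{eq:M} of $T$. This is negative, because $(1-\mu^2\alpha^2)/(1-\mu\alpha^2)\le1+\theta\alpha^2/(1-\alpha^2)$. So the series diverges on $T$. Walks in $T$ with a given start project injectively, so it diverges on the original graph.
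\end{proof}

For a converse, consider a path $P=(v_0,\dots,v_k)$ in $\cT$. For $w\in\cT$, let $v_{j(w)}$ be the nearest node of $P$ and let $h(w)$ be the distance to it. The \emph{side masses} of $P$ are
\[
w_j(P;b)=\sum_{w:\ j(w)=j,\ h(w)\ge1}b^{h(w)}\le W_{v_j}(b).
\]
Given $0<\alpha<1$ and $\delta>0$, put
\begin{equation}\label{eq:omega}
\Omega(P)=\sum_je^{-\delta j}w_j(P;\alpha^2e^\delta),\qquad
\omega(P)=\theta\Omega(P)+\frac{\theta^2\alpha^2}{1-\alpha^2}\Big(\Omega(P)+\frac1{1-e^{-\delta}}\Big).
\end{equation}
Let $\Omega$ and $\omega$ be their suprema over all paths. Note that
\begin{equation}\label{eq:crude}
\Omega\le\frac{\max_vW_v(\alpha^2e^\delta)}{1-e^{-\delta}} .
\end{equation}
Finally, let $\Gamma(u,v)$ be the total weight of all walks from $u$ to $v$ in $\cT$.

\begin{theorem}\label{thm:upper}
If $\omega<1$, then $\Gamma(u,v)\le(\alpha e^\delta)^{\dist(u,v)}/(1-\omega)$ for all $u,v\in\cT$. Consequently
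\[
\Psi_0(\alpha)\le\Psi_\theta(\alpha)\le\frac{\Psi_0(\alpha e^\delta)}{1-\omega}.
\]
\end{theorem}

\begin{proof}
We use a form of the Schur test. Fix $v$, and write $|w|=\dist(w,v)$ and $\gamma=\alpha e^\delta$. A \emph{peak} of a walk is an interior time at which $|\cdot|$ has a local maximum. Every peak is a backtrack, since a node has only one neighbour closer to $v$. Let $\Gamma_\nu(u)$ be the weight of the walks from $u$ to $v$ with exactly $\nu$ peaks. The only walk with no peak is the path $P=[u,v]=(v_0,\dots,v_k)$, so $\Gamma_0(u)\le\gamma^{|u|}$.

Suppose that the first peak is at $w$, and write $j=j(w)$, $h=h(w)$. Up to that time, the walk descends $P$ to some $v_i$ with $i\ge j$ and then climbs to $w$. This takes $j+h+2(i-j)$ steps. If $i=j$, then $h\ge1$. If $i>j$, there is a further backtrack at $v_i$. Summing over $i$,
\[
\Gamma_\nu(u)\le\sum_w\alpha^{j+h}\Big(\theta\,1_{h\ge1}+\frac{\theta^2\alpha^2}{1-\alpha^2}\Big)\Gamma_{\nu-1}(w).
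\]
Since $|w|=|u|-j+h$, we have $\alpha^{j+h}\gamma^{|w|}=\gamma^{|u|}e^{-\delta j}(\alpha^2e^\delta)^h$. Induction now gives
\begin{equation}\label{eq:peaks}
\Gamma_\nu(u)\le\omega([u,v])\,\omega^{\nu-1}\gamma^{|u|},\qquad\nu\ge1 .
\end{equation}
Summing over $\nu$ bounds $\Gamma(u,v)$, and summing over the lifts of a node bounds $\Psi_\theta(\alpha)$. The lower bound is immediate.
\end{proof}

These two theorems already identify the effect of a small fixed $\theta$ on any family of networks.

\begin{corollary}\label{cor:jump}
Let $G_n$ be graphs with $\rho=\limsup_n\rho_0(G_n)\ge1$. Let $\kappa$ be the infimum of $1/b$ over those $b>0$ for which $\limsup_n\max_vW_v^{G_n}(b)<\infty$, with $\kappa=\infty$ if there are none. Then
\[
\lim_{\theta\downarrow0}\ \limsup_{n\to\infty}\rho_\theta(G_n)=\max\{\rho,\sqrt\kappa\}.
\]
\end{corollary}

\begin{proof}
Clearly $\rho_\theta\ge\rho_0$. If $\kappa^{-1/2}<\alpha<1$, then for each $\theta>0$ Theorem~\ref{thm:lower} applies to infinitely many $G_n$. If $\alpha e^\delta\max\{\rho,\sqrt\kappa\}<1$, then by \eqref{eq:crude} Theorem~\ref{thm:upper} gives convergence at $\alpha$ for all small $\theta$ and large $n$.
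\end{proof}

For example, if the $G_n$ have maximum degree $\Delta$ and contain ever deeper balls of the $\Delta$-regular tree, then $\kappa=\Delta-1$. When $\Delta-1>\rho^2$, the limiting growth rate jumps at $\theta=0$. A similar square root of a growth rate occurs in the nonbacktracking spectrum of trees \cite{AFH}.

\section{A Branching Process}\label{sec:gw}

Throughout, $0<b\le d^{-3/2}$, and estimates are uniform in $b$ unless $b$ is said to be fixed.

\begin{lemma}\label{lem:mgf}
There is $c_0>0$ such that $\EE\exp(\sum_ka_kZ_k)\le2$ whenever $a_k\ge0$ and $\sum_ka_kd^k\le c_0$.
\end{lemma}

\begin{proof}
By convexity it suffices to treat a single term $c_0d^{-k}Z_k$. Its log moment generating function is $z_k$, where $z_0=c_0d^{-k}$ and $z_{j+1}=d(e^{z_j}-1)\le dz_je^{z_j}$. For small $c_0$, induction gives $z_j\le c_0d^{j-k}\exp(\sum_{i<j}z_i)\le2c_0d^{j-k}$ for $j\le k$.
\end{proof}

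In particular, the tail $Y_{>R}(b)=\sum_{k>R}b^kZ_k$ satisfies
\begin{equation}\label{eq:tail}
\EE e^{sY_{>R}(b)}\le2\qquad\text{if } sb\le N^9,
\end{equation}
because $\sum_{k>R}(bd)^k\le CbN^{-10}$.

Let $\varphi_b(s)=\log\EE e^{sY(b)}$. The children of the ancestor contribute independent copies of $Y'=b(1+Y(b))$ to $Y(b)$. Hence
\begin{equation}\label{eq:fe}
\varphi_b(s)=d\,(\EE e^{sY'}-1)=d\,\big(e^{bs+\varphi_b(bs)}-1\big).
\end{equation}
The function $\varphi_b$ is finite near zero by Lemma~\ref{lem:mgf}, and so it is finite everywhere by \eqref{eq:fe}. Define $t(b)$ by $\varphi_b(t(b))=N$. It is continuous and strictly decreasing in $b$, and $\theta_c=t(d^{-2})/N$.

\begin{lemma}\label{lem:t}
Let $t=t(b)$ and $0<\sigma<1$.
\begin{itemize}
\item[(i)] $bt\le\log(1+N)$, $\ \varphi_b(\sigma t)\le dN^\sigma$, and $t(\sigma b)\ge t/\sigma$.
\item[(ii)] If $b\le b'\le d^{-3/2}$ and $(b'/b)^R\to1$, then $t(b')/t(b)\to1$.
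\item[(iii)] If $b$ is fixed, then $t\asymp b^{-\log^*n}$. In particular, \eqref{eq:logstar} holds.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first claim follows from \eqref{eq:fe}. Jensen's inequality gives $\EE e^{\sigma tY'}\le(1+N/d)^\sigma\le1+N^\sigma$, and hence the second. The third follows from $Y(\sigma b)\le\sigma Y(b)$.

(ii) We have $Y(b')\le(b'/b)^RY(b)+Y_{>R}(b')$. For fixed $\sigma$, H\"older's inequality and \eqref{eq:tail} give
\[
\varphi_{b'}(\sigma t)\le\sqrt\sigma\,\varphi_b\big(\sqrt\sigma\,(b'/b)^Rt\big)+\log2\le\sqrt\sigma N+\log2<N .
\]
So $\sigma t\le t(b')\le t$.

(iii) Let $u_j=\varphi_b(b^{-j})$. By \eqref{eq:fe}, $u_{j+1}=d(\exp(b^{-j}+u_j)-1)\ge e^{u_j}$. Jensen's inequality gives $u_j\ge b^{-j}\EE Y(b)$, so $Ku_{j+1}\le e^{Ku_j}$ for all $j\ge0$ and a large constant $K=K(b,d)$. Thus $\log^*u_j=j+O(1)$. If $b^{-j}\le t<b^{-j-1}$, then $u_j\le N<u_{j+1}$, and so $j=\log^*n+O(1)$.
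\end{proof}

\section{Radius of Convergence}\label{sec:rad}

For a set $X$ of nodes of $G$, let $S_k(X)$ be the set of nodes at distance $k$ from $X$. These sets are independent of the edges inside $X$. Put $V(X;b)=\sum_{k\ge1}b^k|S_k(X)|$, and let $V_R(X;b)$ be the same sum restricted to $k\le R$.

\begin{lemma}\label{lem:compare}
\begin{itemize}
\item[(i)] For $a_k\ge0$ we have $\EE e^{\sum a_k|S_k(X)|}\le(\EE e^{\sum a_kZ_k})^{|X|}$. In particular, $\PP(V(X;b)\ge y)\le\exp(|X|\varphi_b(s)-sy)$ for $s>0$.
\item[(ii)] Let $r\le\ell+1$ and $|X|+z_1+\dots+z_r\le n^{1/10}$. The probability that $|S_k(X)|=z_k$ for $1\le k\le r$ is, uniformly, $1+o(1)$ times the corresponding probability for the branching process with $|X|$ ancestors.
\item[(iii)] Let $r\le\ell+1$. Suppose that $(Z_1,\dots,Z_r)$ has a given property with probability $\pi$, where $n\pi/(Nd^{2r})\to\infty$. Then whp $(|S_1(v)|,\dots,|S_r(v)|)$ has this property for at least $n\pi/2$ nodes $v$.
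\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:typical}
Whp $\Delta\le N$, and for all $v$, $k$ and $b\le d^{-3/2}$,
\begin{align}
|S_k(v)|&\le CNd^k, & \|p_k\|_\infty&\le N^{2+2k/\ell}d^k,\label{eq:growth}\\
\sum_{k>R}b^k\|p_k\|_\infty&\le bN^{-7}, & W_v(b)&\le C\big(b+V_R(v;b)\big).\label{eq:local}
\end{align}
\end{lemma}

Both lemmas are proved in Appendix~\ref{sec:app}. We work on the event of Lemma~\ref{lem:typical} from now on. On this event, balls of radius $2R$ have at most $N^C$ nodes, and $\Psi_0(e^{-2\delta}/d)$ converges if $\delta\ge N^{-1/10}$.

A \emph{lollipop} at $v$ is a path from $v$ together with an extra edge from its last node to an earlier one. The expected number of lollipops with $k$ nodes in $G$ is at most $kd^k$. If the ball of radius $r$ about $v$ contains a cycle, then there is a lollipop at $v$ with at most $2r+1$ nodes.

\begin{proposition}\label{prop:div}
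If $\alpha\le1/d$ and $\theta\ge(1+\varepsilon)t(\alpha^2)/N$, then whp $\alpha\rho_\theta\ge1$.
\end{proposition}

\begin{proof}
Let $b=\alpha^2$ and $t=t(b)$. By monotonicity we may take $\theta=(1+\varepsilon)t/N$, so that $\theta b\to0$. Since $W_v\ge V_R(v)$, Theorem~\ref{thm:lower} reduces the claim to showing that, for small fixed $\eta>0$, whp some $v$ has $V_R(v;b)\ge(1-4\eta)N/t$.

Put $s=(1+\eta)t$. There is $y>0$ with
\begin{equation}\label{eq:y}
\nu:=d\,\PP(Y'\ge y)\ge\tfrac12\eta Ne^{-sy},
\end{equation}
since otherwise \eqref{eq:fe} would give $N=d\int_0^\infty te^{ty}\PP(Y'\ge y)\,dy\le N/2$. As $\nu\le d$, we have $ty\to\infty$. Markov's inequality at $s'=(1+2\eta)t$ gives $\nu\le d\exp(bs'+\varphi_b(bs')-s'y)$. For small $\eta$, Lemma~\ref{lem:t}(i) shows that $bs'+\varphi_b(bs')=o(N)$. Comparing with \eqref{eq:y}, we get $ty=o(N)$.

Let $k=\lceil(1-3\eta)N/(ty)\rceil$. Then $k=o(N)$ and $kty=(1-3\eta+o(1))N$. The number of children that contribute at least $y$ is Poisson with mean $\nu$. Hence
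\[
\PP\big(Y(b)\ge(1-3\eta)N/t\big)\ge e^{-d}(\nu/k)^k\ge e^{-d-sky}\ge n^{-1+2\eta}.
\]
By \eqref{eq:tail}, $\PP(Y_{>R}(b)>1/t)\le2e^{-N^2}$. Lemma~\ref{lem:compare}(iii) with $r=R$ completes the proof.
\end{proof}

The matching bound needs more than \eqref{eq:crude}. The point is that a whole path carries, to first order, no more side mass than the heaviest single node.

\begin{proposition}\label{prop:conv}
There is $a=a(\varepsilon)\in(0,1/10]$ such that the following holds with $\delta=N^{-a}$. If $\alpha\le d^{-4/5}$ and $\theta\le(1-\varepsilon)t(\alpha^2)/N$, then whp $\omega\le1-\varepsilon/2$.
\end{proposition}

\begin{proof}
Fix $\sigma<1$ with $(1-\varepsilon)/\sigma^2\le1-3\varepsilon/4$, and take $a=\min\{1/10,(1-\sigma)/3\}$. Put $m=\lceil N^{2a}\rceil$, $b=\alpha^2e^\delta$ and $t=t(b)$. By Lemma~\ref{lem:t}(ii), $t\sim t(\alpha^2)$. We claim that whp every path $P$ in $\cT$ with at most $m$ nodes satisfies
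\begin{equation}\label{eq:block}
\sum_jw_j(P;b)\le\sigma^{-2}N/t .
\end{equation}

Use Lemma~\ref{lem:compare}(i) at $s=\sigma t$, together with Lemma~\ref{lem:t}(i). The expected number of paths $X$ in $G$ with at most $m$ nodes and $V(X;b)>\sigma^{-3/2}N/t$ is at most
\[
mnd^m\exp(mdN^\sigma-\sigma^{-1/2}N)\to0 .
\]
Similarly, with $s=t/2$, the expected number of lollipops $X$ with at most $5m$ nodes and $V(X;b)>N^{3/4}/t$ is at most
\[
(5m)^2d^{5m}\exp(5mdN^{1/2}-N^{3/4}/2)\to0 .
\]
So we may assume that there are no such paths or lollipops.

Project $P$ to $G$. Suppose first that the ball of radius $m+R$ about its first node is a tree. Then the projection is a path $X$, and \eqref{eq:local} gives $\sum_jw_j(P;b)\le V(X;b)+mbN^{-7}$. This proves \eqref{eq:block}. Otherwise, at each projected node $v$ there is a lollipop $X$ with at most $5m$ nodes. Then
\[
W_v(b)\le C\big(b+b|X|+V(X;b)\big)\le CN^{3/4}/t .
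\]
Since $mN^{3/4}=o(N)$, \eqref{eq:block} holds again.

Cut an arbitrary path into blocks of $m$ nodes. This can only increase the side masses, so
\[
\theta\Omega\le\frac{\theta\sigma^{-2}N/t}{1-e^{-\delta m}}\le1-3\varepsilon/4+o(1).
\]
The remaining term in \eqref{eq:omega} is $o(1)$, because $\theta\alpha^2\le\log(1+N)/N$.
\end{proof}

\begin{theorem}\label{thm:rad}
Let $\theta=\theta(n)\in[0,1]$ be arbitrary. Put $\lambda=d$ if $\theta\le\theta_c$. Otherwise let $\lambda>d$ be the unique solution of
\[
\EE\,n^{\theta Y(\lambda^{-2})}=n .
\]
Then $\rho_\theta/\lambda\to1$ in probability.
\end{theorem}

\begin{proof}
In both cases $t(\lambda^{-2})\ge\theta N$. For $\alpha=(1-\varepsilon)/\lambda$, Lemma~\ref{lem:t}(i) gives $\theta\le(1-\varepsilon)^2t(\alpha^2)/N$. Proposition~\ref{prop:conv}, Theorem~\ref{thm:upper} and \eqref{eq:growth} then show that whp $\alpha\rho_\theta<1$.

For the lower bound, if $(1-\varepsilon)\lambda\le d$ we use $\rho_\theta\ge\rho_0=d+o(1)$. Otherwise take $\alpha=1/((1-\varepsilon)\lambda)$. Then $t(\alpha^2)\le(1-\varepsilon)^2\theta N$, and Proposition~\ref{prop:div} applies.
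\end{proof}

\begin{corollary}\label{cor:katz}
\begin{itemize}
\item[(i)] Fix $\alpha<1/d$ and let $\theta_c(\alpha)=t(\alpha^2)/N\asymp\alpha^{-2\log^*n}/\log n$. The Katz series converges whp if $\theta\le(1-\varepsilon)\theta_c(\alpha)$, and diverges whp if $\theta\ge(1+\varepsilon)\theta_c(\alpha)$.
\item[(ii)] If $\theta\log n/(\log\log n)^2\to\infty$, then whp $\rho_\theta=(1+o(1))\sqrt{\theta\log n/\log\log n}$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from the two propositions, Theorem~\ref{thm:upper} and Lemma~\ref{lem:t}(iii). In (ii), put $b=\lambda^{-2}$ and $t=t(b)=\theta N$. Since $bt\le\log(1+N)$, we have $b^2t\to0$, and so $\varphi_b(bt)\le\log2$ by Lemma~\ref{lem:mgf}. Now \eqref{eq:fe} gives $bt\sim\log N$.
\end{proof}

\section{Below the Threshold}\label{sec:below}

\begin{theorem}\label{thm:deloc}
If $0\le\theta\le(1-\varepsilon)\theta_c$, then, in probability,
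\[
\|\bx(\theta)-\bx(0)\|_2\to0\qquad\text{and}\qquad\frac{\IPR(\bx(\theta))}{\IPR(\bx(0))}\to1 .
\]
Moreover, whp $\IPR(\bx(\theta))\le(\log n)^C/n$.
\end{theorem}

Near $\theta_c$, a typical walk of length $\ell$ backtracks an unbounded number of times, so the weights of such walks do change. We will show that almost all of them change by the same factor.

\begin{proof}
Let $\delta=N^{-a}$ with $a=a(\varepsilon/2)$ from Proposition~\ref{prop:conv}, and put
\[
\ba=e^\delta/d,\qquad b=\ba^2e^\delta,\qquad \eta=a/4,\qquad \epsilon_n=\exp(-N^{1-3\eta}).
\]
We write $\Lambda$ for any quantity bounded by $\exp(CN^{1-a})$. Thus $\Lambda\epsilon_n\to0$. Also $\theta\le C(\log N)/N$ by Lemma~\ref{lem:t}(i). All statements below hold whp.

By Lemma~\ref{lem:t}(ii), Proposition~\ref{prop:conv} applies at $\ba$ and at $e^{-3\delta}/d$. Let $\alpha=1/\rho_\theta$. The second application and \eqref{eq:gap} give $e^{-3\delta}/d\le\alpha\le\ba$. The first gives, for the weights at $\alpha$,
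\begin{equation}\label{eq:Gam}
\Gamma(u,v)\le C(\ba e^\delta)^{\dist(u,v)} .
\end{equation}

\emph{Step 1: a weighted nonbacktracking matrix.}
Let $P=(v_0,\dots,v_k)$, $k\ge1$, be a path in $\cT$ with arcs $e_i=(v_{i-1},v_i)$. Cut a walk from $v_0$ to $v_k$ at its last traversals of $e_1,\dots,e_k$. This gives
\[
\Gamma(v_0,v_k)=\alpha^kg_0g_1\cdots g_k .
\]
Here $g_i$ is the total weight of the closed walks at $v_i$, including the empty one, that avoid $v_{i-1}$, with an extra factor $\theta$ if the last step comes from $v_{i+1}$. A condition is omitted when the node in question does not exist. By \eqref{eq:Gam}, $1\le g_i\le C$.

These factors depend only on the adjacent arcs, projected to $G$. Write $g_0=g(e_1)$, $g_i=g(e_i,e_{i+1})$ and $g_k=g'(e_k)$, and define $Q_{ee'}=\alpha g(e,e')B_{ee'}$. With all quantities evaluated at a parameter $\alpha'<\alpha$,
\[
(\Psi_\theta(\alpha')\bone)_u=\Gamma(u,u)+\alpha'\sum_{e\text{ from }u}g(e)\Big(\sum_{k\ge0}Q^kg'\Big)_e .
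\]
As $\alpha'\uparrow\alpha$, the factors $g$ converge, while the norm of $\sum_kQ^kg'$ tends to infinity. Normalizing and passing to a subsequence, we obtain a unit vector $f\ge0$ with $Qf=f$ such that $\bx(\theta)$ is proportional to $y$, where
\[
y_u=\sum_{e\text{ from }u}g(e)f_e .
\]
In the same way, $\bx(0)$ is proportional to $y^0$, where $y^0_u=\sum_{e\text{ from }u}\xi_e$. By \eqref{eq:Gam}, for $k\le50\ell$ each nonbacktracking walk with $k+1$ arcs contributes at most $\Lambda d^{-k}$ to $Q^k$.

\emph{Step 2: entrywise bounds.}
Let $L=50\ell$. By \eqref{eq:gap},
\begin{equation}\label{eq:BL}
\|B^L-\rho_0^L\Pi\|_2=\|(B^\ell-\rho_0^\ell\Pi)^{50}\|_2\le d^L/n .
\end{equation}
There are at most $nN$ arcs, so \eqref{eq:growth} and \eqref{eq:BL} give $\|\Pi\bone\|_\infty\le N^C$. By Lemma~\ref{lem:mgf} and the Paley--Zygmund inequality, $\PP(Z_{\ell+1}\ge d^\ell/2)\ge c$. Hence $\bone^TB^\ell\bone\ge cnd^\ell$ by Lemma~\ref{lem:compare}(iii), and \eqref{eq:gap} gives $\|\Pi\bone\|_2\ge c\sqrt{n/N}$. Since $\Pi\bone$ is a multiple of $\xi$, and $f=Q^Lf\le\Lambda d^{-L}B^Lf$, we conclude that
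\begin{equation}\label{eq:sup}
\|\xi\|_\infty\le N^C/\sqrt n,\qquad\|f\|_\infty\le\Lambda/\sqrt n .
\end{equation}
In particular, $\IPR(\bx(0))\le\|\bx(0)\|_\infty^2\le N^C/n$.

\emph{Step 3: most walks are good.}
Call a node \emph{smooth} if every $v$ within distance $R$ of it has $W_v(b)\le N^{1-\eta}$. Let $\bar V=(\ell+2)\sum_{k=1}^Rd^{-k}$. A nonbacktracking walk with $\ell+1$ arcs and node set $X$ is \emph{good} if
\begin{itemize}
\item[(a)] all its nodes are smooth;
\item[(b)] the ball of radius $\ell+1+R$ about its first node is a tree;
\item[(c)] $|V_R(X;d^{-2})-\bar V|\le N^{1-\eta}$.
\end{itemize}
Otherwise it is \emph{bad}. By \eqref{eq:growth}, at most $N^Cd^\ell$ of these walks visit any given node.

By Lemmas~\ref{lem:mgf} and~\ref{lem:compare}(i), $\PP(V(v;b)>y)\le2e^{-cy}$. With \eqref{eq:local} and Markov's inequality, this shows that at most $n\exp(-N^{1-2\eta})$ nodes fail to be smooth. By the lollipop count, at most $n^{1/5}$ first nodes violate (b).

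For (c), the expected number of paths with $\ell+1$ arcs is at most $nd^{\ell+1}$. On the range of sphere sizes allowed by \eqref{eq:growth}, Lemma~\ref{lem:compare}(ii) compares $V_R(X;d^{-2})$ with a sum of $\ell+2$ independent variables. This sum has mean $\bar V$, and its terms have a bounded exponential moment by Lemma~\ref{lem:mgf}. By Bernstein's inequality, a given path has sphere sizes in this range and violates (c) with probability at most $3\exp(-cN^{1-2\eta})$. Altogether, there are at most $\epsilon_nnd^\ell$ bad walks.

\emph{Step 4: good walks have nearly equal weight.}
Let $v=v_i$ be a smooth node of a path $P$, and classify the closed walks in $g_i$ by their number of peaks relative to $v$. Those with one peak contribute $\theta w_i(P;\alpha^2)+O(\theta^2W_v(b))$. By \eqref{eq:peaks} at $\ba$, those with at least two peaks contribute at most
\[
C\theta\sum_{w\ne v}b^{\dist(v,w)}\,\omega([w,v]).
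\]
If $\dist(v,w)\le R$, smoothness gives $\omega([w,v])\le C\theta RN^{1-\eta}+C\theta^2/\delta\le N^{-\eta/2}$. The other terms of the sum total at most $N^{-7}$, by \eqref{eq:local}.

Let $\tilde w_i$ be the part of $w_i(P;d^{-2})$ that comes from nodes with $h(w)\le R$. Then $w_i(P;\alpha^2)=\tilde w_i+O(\delta RW_v(b)+N^{-7})$. Since also $\theta W_v(b)\le N^{-\eta/2}$,
\begin{equation}\label{eq:logg}
\log g_i=\theta\tilde w_i+O\big(\theta N^{-\eta/2}(1+W_{v_i}(b))\big).
\end{equation}
In particular, $g_i=1+o(1)$ and $\theta\tilde w_i=o(1)$, uniformly.

For a good walk, (b) gives $\sum_{i=0}^{\ell+1}\tilde w_i=V_R(X;d^{-2})$. Summing a geometric series along $P$, we also have
\[
\sum_iW_{v_i}(b)\le C\Big(\ell+\sum_iw_i(P;b)\Big)\le CN .
\]
Now sum \eqref{eq:logg} over $1\le i\le\ell$ and use (c). Every good walk contributes $(1+o(1))z$ to $Q^\ell$, where $z=\alpha^\ell e^{\theta\bar V}\le\Lambda d^{-\ell}$ does not depend on the walk.

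\emph{Step 5: conclusion.}
Let $n_e\le N^Cd^\ell$ be the number of bad walks with first arc $e$. From $f=Q^\ell f$ and \eqref{eq:sup},
\[
f_e=(1+o(1))\,z(B^\ell f)_e+O(\Lambda d^{-\ell}n^{-1/2}n_e),
\]
uniformly in $e$. By Step 3, the last term has squared Euclidean norm at most $\Lambda\epsilon_n$. By \eqref{eq:gap}, $zB^\ell f$ is within $\Lambda d^{-\ell/2}$ of a vector $\zeta\xi$ with $|\zeta|\le\Lambda$. Finally, $g(e)=1+o(1)$ unless $e$ starts at one of the at most $\epsilon_nn$ nodes that are not smooth. Using \eqref{eq:sup} again, we obtain
\[
y_u=(1+o(1))\,\zeta y_u^0+r_u,\qquad\|r\|_2^2\le\Lambda\epsilon_n,\qquad\|r\|_\infty\le\Lambda/\sqrt n .
\]
Hence $\|r\|_2=o(1)$ and $\|r\|_4^4\le\|r\|_\infty^2\|r\|_2^2=o(1/n)$. On the other hand, $\|y\|_2\ge1$ and $\|y\|_4^4\ge1/n$. So $\|y-\zeta y^0\|_p=o(\|y\|_p)$ for $p=2$ and $p=4$, which proves the theorem.
\end{proof}

\begin{remark}
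The vector $\xi$ vanishes on arcs that lead into a hanging tree. So, up to normalization, the restriction of $\bx(0)$ to the 2-core is unchanged when all hanging trees are deleted. By Theorem~\ref{thm:deloc}, the same is true of $\bx(\theta)$ below the threshold, in the sense that its restriction to the 2-core is within $o(1)$ of a multiple of the nonbacktracking centrality of the 2-core.
\end{remark}

\section{Above the Threshold}\label{sec:above}

\begin{theorem}\label{thm:loc}
If $(1+\varepsilon)\theta_c\le\theta\le1$, then whp $\|\bx(\theta)\|_1\le(\log n)^C$. Consequently, for a larger constant $C$, whp $\IPR(\bx(\theta))\ge(\log n)^{-C}$ and all but $o(1)$ of $\|\bx(\theta)\|_2^2$ is carried by $(\log n)^C$ nodes.
\end{theorem}

The proof combines a geometric resolvent identity, as used in the theory of Anderson localization, with a switching argument that bounds the number of nodes where the resolvent is large.

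\begin{proof}
The consequences follow from H\"older's inequality, $\IPR(\bx)\ge\|\bx\|_1^{-2}$, and from the fact that the entries outside the $k$ largest have sum of squares at most $\|\bx\|_1^2/k$.

Let $\delta=N^{-1/10}$ and $m=\lceil N^{1/5}\rceil$. Define $\ba$ by $t(\ba^2)=\theta N/(1+\varepsilon/2)$, and put $b=\ba^2e^\delta$. Lemma~\ref{lem:t} gives
\[
\ba\le e^{-3\delta}/d,\qquad t(b)\ge\theta N/2,\qquad \theta b\le2\log(1+N)/N,\qquad\theta\ge1/N .
\]
By Proposition~\ref{prop:div}, whp $\alpha:=1/\rho_\theta\le\ba$. We drop the subscript $\theta$ from $\Psi$. For a set $X$ of nodes, $G-X$ is the graph obtained by deleting all edges that meet $X$.

\emph{Step 1: heavy nodes form small clusters.}
Let $U=\{v:\theta W_v(b)>\delta/8\}$. By \eqref{eq:crude}, the graph $G-U$ has $\omega\le1/2$ at $\ba$. So Theorem~\ref{thm:upper} and \eqref{eq:growth} give, for all $u$ and $k\ge0$,
\begin{equation}\label{eq:decay}
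\sum_{v:\ \dist(u,v)\ge k}\Psi^{G-U}(\ba)_{uv}\le N^3e^{-\delta k}.
\end{equation}

Link two nodes of $U$ if their distance in $G$ is at most $m$, and let $U_1,U_2,\dots$ be the resulting clusters. We claim that whp each has at most $N^C$ nodes. Suppose not, and put $r=\lceil N\rceil$. Since balls of radius $2R$ have polylogarithmic size, we can greedily choose $r$ nodes of one cluster at mutual distances greater than $2R$, each after the first within $m+2R$ of an earlier one. They lie in a subtree $X$ of $G$ with at most $2mr$ nodes. Their balls of radius $R$ are disjoint, and by \eqref{eq:local} each chosen node has $V_R(v;b)\ge c\delta/\theta$. As $\theta bm=o(\delta)$,
\[
V(X;b)\ge cr\delta/\theta-b|X|\ge cr\delta/(2\theta).
\]
The expected number of subtrees with $k$ nodes is at most $n(ed)^k$. By Lemma~\ref{lem:compare}(i) at $s=t(b)/2$, such an $X$ exists with probability at most
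\[
\sum_{k\le2mr}n(ed)^k\exp(kdN^{1/2}-cr\delta N)\to0 .
\]

\emph{Step 2: removing the resonant nodes.}
For $0<\tau\le1/2$, let
\[
\alpha'=(1-\tau)\alpha,\qquad F=\{v:\Psi^G(\alpha')_{vv}\ge N^4\},\qquad H=G-F .
\]
We claim that
\begin{equation}\label{eq:H}
\|\Psi^H(\alpha')\|_\infty\le N^{C_1},
\end{equation}
where $C_1$ does not depend on $\tau$. In this step all matrices are evaluated at $\alpha'$.

The matrix $\Psi^H$ is positive definite with diagonal at most $N^4$, so all its entries are at most $N^4$. By monotonicity, the same holds for subgraphs of $H$. For $H''\subseteq H'\subseteq H$, equation \eqref{eq:M} gives
\begin{equation}\label{eq:res}
\Psi^{H'}=\Psi^{H''}+\Psi^{H''}E\,\Psi^{H'}=\Psi^{H''}+\Psi^{H'}E\,\Psi^{H''},
\end{equation}
where $E$ is supported on the ends of the deleted edges and $\|E\|_\infty\le CN$.

Let $H_0=H-U$ and $H_i=H-(U\setminus U_i)$. Let $U_i^+$ consist of $U_i$ and its neighbours, and let $U^+=\bigcup_iU_i^+$. Two applications of \eqref{eq:res} give
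\[
\Psi^{H_i}=\Psi^{H_0}+\Psi^{H_0}X_i\Psi^{H_0},
\]
where $X_i$ is supported on $U_i^+\times U_i^+$ and $\|X_i\|_\infty\le N^C$ by Step 1. The matrix $\Psi^{H_0}$ obeys the bound \eqref{eq:decay}. So, for $u\in U_i^+$, row $u$ of $\Psi^{H_i}$ has sum at most $N^C$, and its entries in $U^+\setminus U_i^+$ have sum at most $N^Ce^{-\delta(m-2)}=o(1/N)$.

Put $z=\Psi^H\bone$. Applying \eqref{eq:res} to $H_i\subseteq H$ for each $i$, we get $\max_{U^+}z\le N^C+o(1)\max_{U^+}z$. Thus $z\le N^C$ on $U^+$. Applying \eqref{eq:res} to $H_0\subseteq H$ now proves \eqref{eq:H}.

Take $\tau=N^{-C_1-2}$. Since $\|M^H(\alpha)-M^H(\alpha')\|_\infty\le CN\tau$, a Neumann series gives $\|M^H(\alpha)^{-1}\|_\infty\le N^C$. This matrix is symmetric, and $M^G(\alpha)\bx(\theta)=0$. Therefore
\begin{equation}\label{eq:l1}
\|\bx(\theta)\|_1\le N^C\,\big\|(M^H(\alpha)-M^G(\alpha))\,\bx(\theta)\big\|_1\le4N^{C+1}|F| .
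\end{equation}

\emph{Step 3: there are few resonant nodes.}
Let $\mathcal G$ be the set of graphs with $\Delta\le N$, $\rho_\theta\ge\sqrt d$ and at least $e^{-d}n/2$ isolated nodes. Whp $G\in\mathcal G$. For $G\in\mathcal G$, join a node $v\in F$ to an isolated node $w$, and call the new graph $G'$. We claim that
\begin{equation}\label{eq:raise}
\alpha_1:=1/\rho_\theta(G')\le(1-\tau)/\rho_\theta(G)=\alpha' .
\end{equation}
Otherwise $M^{G'}(\alpha')$ is positive definite. Eliminating $w$ leaves the matrix $M^G(\alpha')$ with its $(v,v)$ entry reduced by
\[
\theta\alpha'^2\,\frac{1-\mu^2\alpha'^2}{1+\mu\theta\alpha'^2}.
\]
By \eqref{eq:M}, positivity then requires $\theta\alpha'^2\Psi^G(\alpha')_{vv}<2$. This is false, since $\theta\ge1/N$, $\alpha'\ge1/(2N)$ and $v\in F$.

Next we count the edges $vw$ of a given $G'$ whose deletion leaves a graph $G\in\mathcal G$ satisfying \eqref{eq:raise}. For such a $G$, consider
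\[
K(s)=\sum_{k\ge0}s^{k+1}B^kJ ,
\]
which is symmetric because $B^T=JBJ$. For $s<\alpha$, expansion in the number of backtracks gives
\[
s(I-sB-s\theta J)^{-1}=\sum_{j\ge0}(\theta K(s))^jK(s)J .
\]
The series converges, so $\theta\|K(s)\|_2<1$. Since $0\le K(\alpha_1)\le(\alpha_1/s)K(s)$ for $\alpha_1\le s<\alpha$, we get $\theta\|K(\alpha_1)\|_2\le1-\tau$. By \eqref{eq:arcs},
\[
\|\Psi^G(\alpha_1)\|_2\le1+\Delta/(\tau\theta)\le2N^2/\tau .
\]
So the least eigenvalue of $M^G(\alpha_1)$ is at least $c\tau/N^2$. Let $y\ge0$ be the eigenvector centrality of $G'$. Then
\[
c\tau/N^2\le y^TM^G(\alpha_1)y=2\alpha_1y_vy_w-\mu\alpha_1^2(y_v^2+y_w^2)\le2y_vy_w .
\]
The sum of $2y_vy_w$ over all edges of $G'$ is at most $N+1$. Hence there are at most $CN^3/\tau$ such edges.

The probability of the graph $G'$ is at least $d/n$ times that of $G$. Counting the triples $(G,v,w)$ in two ways gives
\[
\frac dn\cdot\frac{e^{-d}n}2\;\EE\big[\,|F|\,1_{G\in\mathcal G}\big]\le CN^3/\tau .
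\]
Thus whp $|F|\le N^4/\tau$, and \eqref{eq:l1} completes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

On a large sparse Erd\H{o}s--R\'enyi graph, a uniform backtracking weight does not move eigenvector centrality gradually from one extreme to the other. The measure agrees with nonbacktracking centrality until $\theta$ reaches $(1-\varepsilon)\theta_c$, and it has localized by $(1+\varepsilon)\theta_c$.

This conclusion is asymptotic. The threshold \eqref{eq:logstar} decays very slowly, so it does not conflict with the benefits seen on a network of a few hundred nodes in \cite{AHN}. Nor does it exclude the use of a small $\theta$ to separate nearly tied nodes. For a given network, Theorems~\ref{thm:lower} and~\ref{thm:upper} apply with no asymptotics. They suggest comparing $\theta$ with $1/\max_vW_v(\alpha^2)$, a quantity available from one sparse linear system.

We have not described the eigenvector in the window $\theta=(1+o(1))\theta_c$. Above it, we have not shown that there is a single centre of localization, as there is at $\theta=1$ \cite{HM}. Directed networks and heavy-tailed degree distributions are also natural next cases. In the latter, the deterministic bounds of section~\ref{sec:peaks} apply unchanged.

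\appendix
\section{Random Graph Estimates}\label{sec:app}

\noindent\textbf{Proof of Lemma~\ref{lem:compare}}

Given $S_0(X),\dots,S_k(X)$, of sizes $z_0,\dots,z_k$, the size of $S_{k+1}(X)$ is binomial with parameters $n-\sum_{i\le k}z_i$ and $1-(1-d/n)^{z_k}$.

(i) The conditional expectation of $e^{s|S_{k+1}(X)|}$ is at most $\exp(dz_k(e^s-1))$, with equality for the branching process. Backward induction proves the claim for finitely many $a_k$, and monotone convergence gives the general case.

(ii) If all sizes sum to at most $n^{1/10}$, the ratio of each binomial probability to the corresponding Poisson$(dz_k)$ probability is $\exp(O(n^{-4/5}))$. There are only $O(N)$ factors.

(iii) By (i) and Lemma~\ref{lem:mgf}, both $|S_k(v)|$ and $Z_k$ exceed $CNd^k$ with probability at most $2n^{-6}$, for a suitable $C$. We may therefore add the conditions $z_k\le CNd^k$ to the property. Let $\Xi$ count the nodes that have it. By (ii), $\EE\Xi\sim n\pi$.

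Condition on the ball of radius $r$ about a node with the property. The graph on the remaining nodes has independent edges, and (ii) applies to it as well. So pairs of nodes with disjoint balls contribute at most $(1+o(1))(n\pi)^2$ to $\EE\Xi^2$. Except with probability $2n^{-4}$, every ball of radius $2r$ has at most $CNd^{2r}$ nodes. So the other pairs contribute at most $CNd^{2r}\EE\Xi+o(1)$. Chebyshev's inequality gives the result.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:typical}}

The bound $\Delta\le N$ is standard, and the bound on $|S_k(v)|$ was proved above. A ball of radius $\ell$ with two cycles contains a path on $k\le4\ell+1$ nodes with an extra edge from each end to another of its nodes. The expected number of these subgraphs is at most $\sum_{k\le4\ell+1}k^2d^{k+1}/n\to0$. So whp every such ball has at most one cycle.

In a graph with at most one cycle, two nodes are joined by at most two nonbacktracking walks of any given length. Hence
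\begin{equation}\label{eq:two}
(p_k\bone)_v\le2\sum_{i\le k}|S_i(v)|\le N^2d^k,\qquad k\le\ell .
\end{equation}
Since $p_{j+k}\le p_jp_k$, this proves \eqref{eq:growth}. The first bound in \eqref{eq:local} follows by summing a geometric series, using $bd\le d^{-1/2}$, $d^{-R/2}\le N^{-10}$ and $N^{2R/\ell}\to1$. For the second, multiply the first inequality of \eqref{eq:two} by $b^k$, sum over $1\le k\le R$, and add the tail.

\end{document}
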